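# Known means of order p and the limits of tail extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for a quantile $U(t)$ whose return period $t$ far exceeds the sample size $n$ usually assume that Pareto behaviour persists beyond the data. We show that known population moments, together with a shape constraint, can replace this assumption, and we find how far they reach. Suppose that $\mathbb E X^p$ is known and that, above a given threshold, $\ln U(t)$ is convex or concave in $\ln t$ up to a given error $Bt^\rho$, $\rho<0$. We construct an explicit band for the high quantiles with finite sample coverage. Suppose further that the tail is in fact Pareto up to the same error, with extreme value index $\gamma$, and that $a=p\gamma\in(1/2,1)$. The relative width of the band is then $O_p((t/N_n)^{1-a})$ for $n\le t=o(N_n)$, where $N_n=nk^{(2a-1)/(2-2a)}$ and $k\sim n^{-2\rho/(1-2\rho)}$. For $B>0$, neither the order of this width nor that of the horizon $N_n$ can be improved. We also find the horizon when finitely many moments are known and the underlying curve may cross a straight line $d+1$ times. It is of larger order than $n$ if and only if at least $d$ of the known orders lie in $(1/(2\gamma),1/\gamma)$. Finally, for one known moment of any positive order, we obtain the local minimax rate for a truncation point lying beyond the sample.

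*Keywords:* Heavy tails; High quantiles; Honest confidence bands; Mean of order $p$; Statistics of extremes; Truncation

## 1. The residual mean of order p and scope of the paper

Let $X_1,\dots,X_n$ be independent non-negative random variables with distribution function (d.f.) $F$ and order statistics (o.s.'s) $X_{1:n}\le\dots\le X_{n:n}$. The quantile with return period $t>1$ is $U(t):=F^{\leftarrow}(1-1/t)$. When $U$ is regularly varying with index $\gamma>0$, the *extreme value index* (EVI), the standard estimators of $\gamma$ and $U(t)$ are those of Hill (1975) and Weissman (1978),

$$H(k):=\frac1k\sum_{i=1}^k\ln\frac{X_{n-i+1:n}}{X_{n-k:n}},\qquad X_{n-k:n}\,(kt/n)^{H(k)}.$$

The case $t\gg n$ is the main reason for estimating the EVI, and it is also the case in which the data cannot check the model. Any change to $F$ beyond return period $M$ moves the law of the sample by at most $n/M$ in total variation.

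Brilhante et al. (2013) estimated the EVI through the *mean of order $p$* (MOP), $A_p(k)$, defined by

$$A_p^p(k)=\frac{\sum_{i=1}^nX_i^p-\sum_{i=1}^{n-k}X_{i:n}^p}{k\,X_{n-k:n}^p}.$$

For $p\gamma<1$ this ratio converges to $1/(1-p\gamma)$. Their normal limit theory covers $p\gamma<1/2$. Their simulations also explore the regions $1/2\le p\gamma<1$ and $p\gamma\ge1$, and led them to conjecture that $p=1/\gamma$ is a good choice.

We do not address that conjecture. We show that essentially the same three regions decide how far one can see beyond the sample. Suppose that $m_p:=\mathbb EX^p$ is known. For $p=1$ this is exactly so for likelihood ratios. It is an idealisation of a survey accompanied by a census total, or of an earthquake catalogue accompanied by a tectonic moment budget. Define the *residual MOP statistic*

$$R_p:=\frac{n\,m_p-\sum_{i=1}^{n-k}X_{i:n}^p}{k\,X_{n-k:n}^p}. \tag{1}$$

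Unlike $A_p(k)$, it responds to the part of the tail that has not been observed. For $1/2<p\gamma<1$ its error is of order $k^{-1/2}$, whereas a change of the tail at return period $t$ moves it by about $(kt/n)^{p\gamma-1}$. The second quantity remains the larger one until $t$ exceeds $n$ by a power of $k$.

Section 2 introduces the models, reviews earlier work and gives two lemmas. In Section 3 we turn (1) into confidence bands that need no domain of attraction condition. Section 4 gives their width, a lower bound for all competing procedures and the main result, Theorem 5, which identifies the horizon of extrapolation. Section 5 treats an unobserved truncation point, and Section 6 collects some concluding remarks.

## 2. Preliminary results

### 2.1. The classes of models

A function has at least $s$ *sign changes* if it takes non-zero values of alternating sign at $s+1$ increasing points. Throughout, $t_0>1$, $B\ge0$ and $\rho<0$ are fixed and known.

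**Definition 1.** Consider the d.f.'s on $[0,\infty)$ for which $U(t_0)>0$ and, for some real function $\varphi$ on $[\ln t_0,\infty)$,

$$|\ln U(t)-\varphi(\ln t)|\le Bt^\rho,\qquad t\ge t_0. \tag{2}$$

Such a d.f. belongs to

- $\mathcal H(\gamma)$ if $\varphi$ can be taken affine with slope $\gamma>0$;
- $\mathcal S_1$ if $\varphi$ can be taken convex or concave;
- $\mathcal S_d$, $d\ge2$, if $\varphi$ can be taken so that its difference from every affine function has at most $d+1$ sign changes.

Thus $\mathcal H(\gamma)\subset\mathcal S_1\subset\mathcal S_2\subset\cdots$. Every model of Hall and Welsh (1985) with second-order parameter $\rho$ lies in $\mathcal H(\gamma)$ for suitable $B$ and $t_0$. Even with $B=0$, the class $\mathcal S_1$ contains all models for which $\ln X$ has a monotone hazard rate above the threshold. Examples are truncated and exponentially tapered Pareto laws, the lognormal and Weibull laws, and mixtures of Pareto laws with a common scale. The class $\mathcal S_d$ allows a smooth $\varphi$ to have $d-1$ inflection points.

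**Definition 2.** An interval $[U^-,U^+]$, computed from the sample and the known moments, is *honest on $\mathcal S_d$* if it contains $U(t)$ with probability at least $1-\alpha$ for every $F\in\mathcal S_d$. Its *relative width* is $\ln(U^+/U^-)$.

### 2.2. A brief review of earlier work

The MOP estimator was also introduced by Paulauskas and Vaičiulis (2013) and Beran et al. (2014). Gomes et al. (2022) studied it outside the region of asymptotic normality.

Uniform inference on the EVI or on high quantiles is developed in Drees (2001), Carpentier and Kim (2014), Sasaki and Wang (2024) and Zhou (2026). These works assume that the Pareto approximation holds all the way to infinity, as in $\mathcal H(\gamma)$. Lam and Mottet (2017) dispense with that assumption and obtain worst-case bounds under a convexity constraint.

Bounding a tail through a moment and a monotone hazard rate goes back to Barlow and Marshall (1964). The link between moments and sign changes is classical (Karlin and Studden, 1966), and Lemma 4 below is a quantitative form of it. Splitting a mean into an empirical part and a fitted Pareto part, with a change of regime at $\gamma=1/2$, is due to Peng (2001).

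Truncation points were estimated from the sample alone by Aban et al. (2006) and Beirlant et al. (2016), and tapering points by Kagan and Schoenberg (2001). By the total variation bound of Section 1, no such method can locate a point with return period $M\gg n$. Seismologists therefore solve for the cut-off from a known mean (Kagan, 2002). The estimator of Section 5 is a semi-parametric version of their idea.

Our lower bounds use two-point comparisons, as in Hall and Welsh (1984). To our knowledge, the horizons and rates obtained below are new.

### 2.3. Two lemmas

We write $X_{n-i+1:n}=U(1/\xi_i)$, where $\xi_1<\dots<\xi_n$ are uniform o.s.'s, and we put $\xi_{n+1}=1$ and $X_{0:n}=0$. For $1\le k<n$, let

$$S:=\xi_{k+1},\qquad u:=X_{n-k:n},\qquad w_i:=\sqrt i\,\bigl(1+\ln(i/k)\bigr),$$

$$\Omega_\lambda:=\bigl\{|n\xi_i-i|\le\lambda w_i\ \text{ and }\ |n\xi_{i+1}-i|\le\lambda w_i,\ \ k\le i\le n\bigr\},$$

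$$D_p:=\frac1{ku^p}\sum_{i=k+1}^nw_i\bigl(X_{n-i+1:n}^p-X_{n-i:n}^p\bigr).$$

Since $w_i/i\le2/\sqrt k$, on $\Omega_\lambda$ we have

$$|n\xi_i/i-1|\le2\lambda/\sqrt k,\qquad |n\xi_{i+1}/i-1|\le2\lambda/\sqrt k,\qquad k\le i\le n. \tag{3}$$

**Lemma 1.** *We have $\mathbb P(\Omega_\lambda)\ge1-49/\lambda^2$. On $\Omega_\lambda\cap\{u>0\}$, for any $F$ and whatever finite number is used as $m_p$ in (1),*

$$\Bigl|R_p-1-\frac n{ku^p}\Bigl(m_p-Su^p-\int_S^1U^p(1/s)\,ds\Bigr)\Bigr|\le\lambda D_p. \tag{4}$$

**Proof.** The variables $Z_i=(n+1)\xi_i/i-1$, $i\le n+1$, form a reversed martingale with $\mathbb EZ_i^2\le1/i$. Doob's inequality on the blocks $e^lk\le i<e^{l+1}k$ gives

$$\mathbb P\bigl(i|Z_i|>zw_i\text{ for some }i\ge k\bigr)\le\sum_{l\ge0}\frac e{z^2(1+l)^2}\le\frac{4.5}{z^2}.$$

Since $w_{i+1}\le2.4w_i$ and $w_i\ge1$, outside this event both $|n\xi_i-i|$ and $|n\xi_{i+1}-i|$ are at most $(2.4z+1)w_i$. For $\lambda\ge7$ take $z=\lambda/3$. For $\lambda<7$ the first claim is empty.

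If $X_{n-i:n}\le x<X_{n-i+1:n}$, the empirical tail function at $x$ equals $i/n$, and $\xi_i\le1-F(x)\le\xi_{i+1}$. Integrating the difference against $px^{p-1}dx$ over $[0,u)$, we get

$$\Bigl|\int\min(x,u)^p\,dF(x)-\frac1n\sum_{i=1}^n\min(X_i,u)^p\Bigr|\le\lambda\frac knu^pD_p.$$

The integral equals $Su^p+\int_S^1U^p(1/s)ds$, and the average equals $m_p-(k/n)u^p(R_p-1)$. This is (4). □

From now on, $E$ is a standard exponential variable.

**Lemma 2.** *Let $f$ be continuous and piecewise linear on $[0,\infty)$, with $f(0)=0$ and $|f'|\le1/2$. The total variation distance between samples of size $n$ from $e^{\gamma(E+f(E))}$ and from $e^{\gamma E}$ is at most $\bigl(n\int_0^\infty e^{-y}f'(y)^2dy\bigr)^{1/2}$.*

**Proof.** The density of $E+f(E)$ at $y+f(y)$ is $e^{-y}/(1+f'(y))$. Its Kullback–Leibler divergence from the law of $E$ is therefore $\mathbb E[f(E)-\ln(1+f'(E))]$. Since $\mathbb Ef(E)=\mathbb Ef'(E)$, this is at most $\mathbb Ef'(E)^2$. Pinsker's inequality ends the proof. □

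## 3. Finite sample behaviour of the new bands

### 3.1. The ingredients

Choose $\lambda$ with $\mathbb P(\Omega_\lambda)\ge1-\alpha$. The value $7/\sqrt\alpha$ always works, and the smallest possible value can be simulated, because $\Omega_\lambda$ does not involve $F$. In this section we assume $64\lambda^2\le k\le n/(3t_0)$, and we put

$$\delta:=2\lambda/\sqrt k\le1/4,\qquad b:=B\bigl(n/(3k)\bigr)^\rho.$$

The local slope of $\varphi$ and the normalised $p$-th moment of the tail will be bounded, respectively, by

$$g^\pm:=\frac{\ln(u/X_{n-2k:n})\pm2b}{\ln\bigl(2(1\mp\delta)/(1\pm\delta)\bigr)},\qquad I_p^\pm:=e^{\pm2pb}\Bigl(1+\frac{R_p-1\pm\lambda D_p}{1\mp\delta}\Bigr).$$

The largest discrepancy from a Pareto tail that these bounds allow is

$$\eta_p:=\max\Bigl\{I_p^+-\frac1{1-pg^-},\ \frac1{1-pg^+}-I_p^-,\ 0\Bigr\}.$$

For $t\ge2n/k$, let $x:=kt/n$ and define the Weissman-type limits

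$$W^\pm(t):=u\,e^{\pm2b}\bigl((1\pm\delta)x\bigr)^{g^\pm}.$$

Each band below is defined to be $[0,\infty]$ unless, for every order $p$ that it uses,

$$m_p<\infty,\qquad X_{n-2k:n}>0,\qquad g^->0,\qquad pg^+<1. \tag{5}$$

The proofs involve the unobserved non-decreasing function and the integral

$$h(y):=\ln\bigl(U(e^y/S)/u\bigr),\qquad I_p:=\int_0^\infty e^{ph(y)-y}\,dy.$$

Note that $h(0)=0$. When $m_p$ is the true moment, (4) reads

$$|R_p-1-(nS/k)(I_p-1)|\le\lambda D_p. \tag{6}$$

**Lemma 3.** *Let $F\in\mathcal S_d$, and suppose that $\Omega_\lambda$ and (5) hold. There exist $g\in[g^-,g^+]$ and a function $\Delta$ on $[0,\infty)$, neither depending on $p$, with the following properties.*

*(i) $|h(y)-gy-\Delta(y)|\le2b$ and $\Delta(0)=0$. The function $\Delta$ has at most $d-1$ sign changes, and it is monotone if $d=1$.*

*(ii) Every measurable $f$ with $|f-h|\le2b$ on $[0,\infty)$ satisfies $\bigl|\mathbb Ee^{pf(E)}-1/(1-pg)\bigr|\le\eta_p$.*

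**Proof.** Let $L=\ln(\xi_{2k+1}/S)$. By (3), $\xi_{2k+1}\le3k/n$, and $L$ lies between the denominators of $g^+$ and $g^-$. Put $\psi(y)=\varphi(y-\ln S)-\varphi(-\ln S)$. By (2), $|h-\psi|\le2b$ on $[-L,\infty)$. Define

$$g=-\psi(-L)/L,\qquad \Delta(y)=\psi(y)-gy.$$

Since $-h(-L)=\ln(u/X_{n-2k:n})$, we have $g^-\le g\le g^+$.

The function $\Delta$ vanishes at $-L$ and at $0$. If it is convex or concave, it is therefore monotone on $[0,\infty)$. If $d\ge2$, suppose that it alternates in sign at $d+1$ positive points. Adding a small affine function preserves these signs and lets us prescribe the signs at $-L$ and $0$. This produces $d+2$ sign changes, contrary to Definition 1. Hence (i) holds.

Since $I_p\ge1$ and $|nS/k-1|\le\delta$, (6) gives

$$I_p^-\le e^{-2pb}I_p\le\mathbb Ee^{pf(E)}\le e^{2pb}I_p\le I_p^+,$$

and (ii) follows. □

### 3.2. One known moment

**Theorem 1.** *Let $\varepsilon(t):=\eta_p(2x)^{1-pg^-}$ and*

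$$U^-(t):=W^-(t)\bigl(1-\varepsilon(t)\bigr)_+^{1/p},\qquad U^+(t):=W^+(t)\bigl(1+\varepsilon(t)\bigr)^{1/p}. \tag{7}$$

*For every $F\in\mathcal S_1$,*

$$\mathbb P\bigl(U^-(t)\le U(t)\le U^+(t)\ \text{ for all }t\ge2n/k\bigr)\ge1-\alpha.$$

**Proof.** We may assume $\Omega_\lambda$ and (5). Put $y=\ln(St)$. By (3),

$$U(t)=ue^{h(y)},\qquad 1\le(1-\delta)x\le e^y\le(1+\delta)x. \tag{8}$$

Let $c=1-pg\in(0,1)$. The function $e^{p\Delta}-1$ has constant sign and non-decreasing modulus. Lemma 3(ii), with $f(z)=gz+\Delta(z)$, thus gives

$$\eta_p\ge\int_0^\infty e^{-cz}\bigl|e^{p\Delta(z)}-1\bigr|\,dz\ge\bigl|e^{p\Delta(y)}-1\bigr|\,\frac{e^{-cy}}c.$$

Hence $|e^{p\Delta(y)}-1|\le\varepsilon(t)$. Together with (8) and Lemma 3(i), this places $U(t)$ between the limits in (7). □

### 3.3. Several known moments

If $\varphi$ has inflections, an excess in one part of the tail can offset a deficit in another. The next lemma shows that $d$ moments control $d-1$ such reversals. Fix $0<p_1<\dots<p_d$. For a smooth function $\chi$ with compact support in $(0,\infty)$, let

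$$\|\chi\|_s:=\max_{0\le l\le s}\,\sup_z\,e^{-p_1z}|\chi^{(l)}(z)|.$$

**Lemma 4.** *There is a constant $K_d$, depending only on the orders, with the following property. Let $\nu$ be a measurable function on $[0,\infty)$ with at most $d-1$ sign changes, such that $e^{p_dz}\nu(z)$ is integrable and $|\int_0^\infty e^{p_jz}\nu(z)dz|\le\epsilon$ for $1\le j\le d$. Then, for every $\chi$ as above,*

$$\Bigl|\int\nu\chi\Bigr|\le K_d\,\epsilon\,\|\chi\|_{d-1}.$$

**Proof.** For $d=1$, $\nu$ has constant sign and we can take $K_1=1$. Let $d\ge2$, put $q=p_d$, and define

$$\Theta(z)=\int_z^\infty e^{qv}\nu(v)\,dv,\qquad \Theta_0=\operatorname{sign}(\Theta)\,(|\Theta|-\epsilon)_+.$$

We claim that $\Theta_0$ has at most $d-2$ sign changes. Otherwise $\Theta$ alternates in sign, with modulus above $\epsilon$, at points $z_1<\dots<z_d$. Since $|\Theta(0)|\le\epsilon$ and $\Theta(\infty)=0$, its increments over the $d+1$ intervals determined by these points alternate in sign. Then $\nu$ has $d$ sign changes, a contradiction.

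For $j<d$, Fubini's theorem gives

$$\int_0^\infty e^{(p_j-q)z}\Theta(z)\,dz=\frac1{q-p_j}\int_0^\infty(e^{qz}-e^{p_jz})\nu(z)\,dz.$$

As $\Theta$ is bounded and $|\Theta-\Theta_0|\le\epsilon$, the function $e^{-qz}\Theta_0(z)$ satisfies the hypotheses for $d-1$ orders, with $3\epsilon/(q-p_{d-1})$ in place of $\epsilon$.

Integration by parts gives $\int\nu\chi=\int e^{-qz}\Theta\,(\chi'-q\chi)$. We split $\Theta$ into $\Theta_0$ and $\Theta-\Theta_0$. The induction hypothesis applies to the first part, and the second contributes at most $\epsilon(1+q)\|\chi\|_1/(q-p_1)$. The lemma follows with $K_d=(1+q)(3K_{d-1}+1)/(q-p_{d-1})$. □

**Theorem 2.** *Let $d\ge2$, and let the moments of orders $p_1<\dots<p_d$ be known. There is a constant $K$, depending only on these orders, for which the following holds. Put*

$$\eta:=\max_j\eta_{p_j},\qquad \theta(t):=\bigl(K\eta\,(2x)^{1-p_1g^-}\bigr)^{1/(d+1)},\qquad U^\pm(t):=W^\pm(t)\,e^{\pm\theta(t)}, \tag{9}$$

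*and replace the interval by $[0,\infty]$ when $\theta(t)\ge1$. For every $F\in\mathcal S_d$, with probability at least $1-\alpha$, this band contains $U(t)$ for all $t\ge2n/k$.*

**Proof.** Assume $\Omega_\lambda$ and (5). Let $f(y)$ be the median of $h(y)-2b$, $gy$ and $h(y)+2b$. On $[0,\infty)$, $f$ is non-negative, non-decreasing and within $2b$ of $h$. Wherever $f(y)-gy$ is non-zero it has the sign of $\Delta(y)$, so it has at most $d-1$ sign changes. Define

$$\nu(z)=\mathbb P\bigl(f(E)>z\bigr)-e^{-z/g},\qquad z\ge0.$$

If $\nu(z)>0$, then $f(y)>gy$ at $y=z/g$. If $\nu(z)<0$, then $f(y)\le z<gy$ for all $y$ slightly larger than $z/g$. Hence $\nu$ also has at most $d-1$ sign changes. Moreover,

$$p_j\int_0^\infty e^{p_jz}\nu(z)\,dz=\mathbb Ee^{p_jf(E)}-\frac1{1-p_jg},$$

and the integral converges absolutely. By Lemma 3(ii), Lemma 4 applies with $\epsilon=\eta/p_1$.

Take $y$ as in (8), put $\vartheta=\min\{1,|f(y)-gy|\}$, and suppose that $\vartheta>0$.

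- If $f(y)>gy$, then $\mathbb P(f(E)>z)\ge e^{-y}$ for $z\in(gy+\vartheta/2,\,gy+\vartheta)$.
- If $f(y)<gy$, then $\mathbb P(f(E)>z)\le e^{-y}$ for $z\in(gy-\vartheta,\,gy-\vartheta/2)\subset(0,\infty)$.

On the interval concerned, $\nu$ has constant sign. Because $1/g>p_d$, it satisfies there

$$|\nu|\ge e^{-y}\bigl(1-e^{-\vartheta/(2g)}\bigr)\ge\bigl(1-e^{-p_d/2}\bigr)\vartheta e^{-y}.$$

Let $\chi$ be a fixed non-negative smooth bump, translated and dilated to fit this interval. Then $|\int\nu\chi|\ge C^{-1}\vartheta^2e^{-y}$ and $\|\chi\|_{d-1}\le C\vartheta^{1-d}e^{-p_1gy}$, where $C$ depends only on the orders. Lemma 4 gives

$$\vartheta^{d+1}\le K\eta\,e^{(1-p_1g)y}\le\theta(t)^{d+1},\qquad K:=C^2K_d/p_1.$$

So $|f(y)-gy|\le\theta(t)$ whenever $\theta(t)<1$, and the result follows from (8). □

## 4. Asymptotic behaviour at optimal levels

From now on, $\lambda=7/\sqrt\alpha$ and

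$$k=\bigl\lfloor n^{-2\rho/(1-2\rho)}\bigr\rfloor,\qquad N_n(a):=n\,k^{(2a-1)/(2-2a)},\quad 1/2\le a<1.$$

Then $(n/k)^\rho\sim k^{-1/2}$, so that $b=O(k^{-1/2})$. With $x=kt/n$ as before,

$$k^{-1/2}x^{1-a}=\bigl(t/N_n(a)\bigr)^{1-a}. \tag{10}$$

The letter $C$ denotes constants that do not depend on $n$, on $t$ or on the member of the class under study.

### 4.1. The width of the bands

**Lemma 5.** *Let $p\gamma>1/2$ and $\mu>0$. For large $n$ and all $F\in\mathcal H(\gamma)$, we have $D_p\le Ck^{-1/2}$ on $\Omega_\mu$. The bound is locally uniform in $\gamma$.*

**Proof.** By (2), and by monotonicity below $t_0$, we have $U(t)\le Cu(St)^\gamma$ for $1<t\le1/S$. By (3), $X_{n-i+1:n}\le Cu(k/i)^\gamma$ for $i>k$. Since $w_i-w_{i-1}\le Cw_i/i$, summation by parts gives

$$kD_p\le\sqrt k+C\sum_{i>k}i^{-1/2}\bigl(1+\ln(i/k)\bigr)(k/i)^{p\gamma}\le C\sqrt k.\qquad\square$$

**Theorem 3.** *Let $1/(2\gamma)<p_1<\dots<p_d<1/\gamma$, put $a=p_1\gamma$, and let $2n/k\le t_n=o(N_n(a))$. Uniformly over $\mathcal H(\gamma)$, the relative width at $t_n$ is*

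$$O_p\bigl((t_n/N_n(a))^{1-a}\bigr)\quad\text{for the band (7), where }d=1,$$

$$O_p\bigl((t_n/N_n(a))^{(1-a)/(d+1)}\bigr)\quad\text{for the band (9), where }d\ge2.$$

**Proof.** By Lemma 1, it suffices to prove deterministic bounds on $\Omega_\mu$ for each fixed $\mu$. On that event, (2) and (3) give, for each order $p$,

$$g^\pm=\gamma+O(k^{-1/2}),\qquad I_p=\frac1{1-p\gamma}+O(k^{-1/2}).$$

Lemma 5 and (6), with $\mu$ in place of $\lambda$, give $R_p=I_p+O(k^{-1/2})$. Consequently $\eta_p=O(k^{-1/2})$, and (5) holds for large $n$.

Since $\ln x=O(\ln k)$, we have $(2x)^{1-p_1g^-}=O(x^{1-a})$. Also,

$$\ln(W^+/W^-)=O(k^{-1/2}\ln x)=O(k^{-1/2}x^{1-a}).$$

The claims now follow from (7), (9) and (10). □

**Remark 1.** The band (7) also adjusts to a Pareto range that ends early. Let $1/2<a<1$, and let $\varphi$ be concave, and affine with slope $\gamma$ up to $\ln M$, where $M\ge n$. In the proof above, $I_p$ and $\eta_p$ then acquire an extra term $O((kM/n)^{a-1})$. The conclusion holds with $\min\{M,N_n(a)\}$ in place of $N_n(a)$, and the band does not need to know $M$.

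### 4.2. An overall comparison with honest intervals

Let $\mathcal P$ be a finite, possibly empty, set of positive orders. Suppose that $m_q\in(0,\infty]$ is known for every $q\in\mathcal P$. Given $\gamma$ and $d$, define $a_*$ as follows. If at least $d$ of the numbers $q\gamma$, $q\in\mathcal P$, lie in $(1/2,1)$, then $a_*$ is the $d$-th largest of those that do. Otherwise $a_*=1/2$, and so $N_n(a_*)=n$.

**Theorem 4.** *Let $B>0$, $d\ge1$ and $\zeta>0$. There is $c_0>0$ such that the following holds for all large $n$ and all $t\ge n/k$. Under the Pareto model $U(t)=t^\gamma$, every interval that is honest on $\mathcal S_d$ satisfies*

$$\mathbb P\Bigl(\ln(U^+/U^-)\ge c_0\min\bigl\{1,(t/N_n(a_*))^{1-a_*}\bigr\}\Bigr)\ge1-2\alpha-\zeta.$$

**Proof.** We bend the tail near $t$ without changing the $d-1$ highest finite moments. We then restore the other moments by a small change near $n/k$.

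Let $a_1>\dots>a_J$ be the numbers $q\gamma$ below $1$, and put $c_j=1-a_j$. Adding sufficiently small orders to $\mathcal P$ leaves $a_*$ unchanged and can only help the statistician. We may thus assume that $J\ge d$, so that $a_*=\max\{1/2,a_d\}$. Put

$$\sigma=\ln(n/k)-J-1,\qquad\tau=\ln t-1,\qquad\Lambda(y)=\bigl(\min\{y,1-y\}\bigr)_+.$$

For small $v\in\mathbb R^J$ and $s\in\mathbb R^d$, define a model $F_1$ by $\ln U_1(e^y)=\gamma(y+f(y))$, where

$$f(y)=\sum_{i=0}^{J-1}v_i\Lambda(y-\sigma-i)+\sum_{i=0}^{d-1}s_i(y-\tau-i)_+. \tag{11}$$

*Matching the moments.* The two sums in (11) are never simultaneously non-zero. Hence the moment of order $a_j/\gamma$ differs from its Pareto value by

$$\int_0^\infty e^{-c_jy}\bigl(e^{a_jf(y)}-1\bigr)dy=e^{-c_j\sigma}\Phi_j(v)+e^{-c_j\tau}\Psi_j(s).$$

The functions $\Phi_j$ and $\Psi_j$ do not depend on $n$ or $t$. They are smooth near the origin and vanish there. Each has a gradient at the origin that is a positive multiple of $(e^{-c_ji})_i$.

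The maps $v\mapsto(\Phi_1,\dots,\Phi_J)$ and $s\mapsto(\Psi_1,\dots,\Psi_{d-1},\sum_is_i)$ thus have invertible Jacobians of Vandermonde type, and they have smooth local inverses. For a small $\kappa>0$, let

$$\epsilon=\kappa\min\{1,k^{-1/2}x^{1-a_*}\},$$

and let $s$ be the inverse image of $(0,\dots,0,\epsilon)$. Then $s=\epsilon s^\circ+O(\epsilon^2)$, where

$$\sum_{i=0}^{d-1}s_i^\circ z^i=\prod_{j<d}\frac{z-e^{-c_j}}{1-e^{-c_j}}.$$

In particular, $s_0^\circ\ne0$. Next choose $v$ to solve

$$\Phi_j(v)=-e^{-c_j(\tau-\sigma)}\Psi_j(s),\qquad1\le j\le J.$$

The right-hand side vanishes for $j<d$. For $j\ge d$ its modulus is at most $C\epsilon x^{a_*-1}\le C\kappa k^{-1/2}$. A solution therefore exists, with $|v|\le C\kappa k^{-1/2}$ and $C$ independent of $\kappa$.

All the finite known moments now agree with those of the Pareto model. The infinite ones remain infinite, because the final slope of $f$ is $\epsilon>0$.

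*Membership of $\mathcal S_d$.* Let $\varphi(y)$ be $\gamma y$ plus $\gamma$ times the second sum in (11). It is continuous, with at most $d+1$ affine pieces, so its difference from any affine function has at most $d+1$ sign changes. It is convex when $d=1$. The first sum vanishes for $y\ge\ln(n/k)$ and is bounded by $C\kappa k^{-1/2}$. Since $B>0$, (2) holds for small $\kappa$.

*Conclusion.* As $a_*\ge1/2$ and $x\ge1$,

$$n\int_0^\infty e^{-y}f'(y)^2dy\le C\bigl(k|v|^2+\epsilon^2n/t\bigr)\le C\kappa^2\bigl(1+x^{1-2a_*}\bigr)\le2C\kappa^2.$$

For small $\kappa$, Lemma 2 shows that the two samples are within $\zeta$ in total variation. The procedure is given the same moments under both models. Under the Pareto model it thus covers both $t^\gamma$ and $U_1(t)$ with probability at least $1-2\alpha-\zeta$. Finally, $|\ln(U_1(t)/t^\gamma)|=\gamma|s_0|\ge\gamma|s_0^\circ|\epsilon/2$, and (10) ends the proof. □

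For $d=1$, Theorems 3 and 4 show that the band (7) has the optimal order of width. For every $d$, they yield the main result.

**Theorem 5.** *Let $B>0$, $0<\alpha<1/2$, $d\ge1$ and $t_n\to\infty$, and let the moments with orders in a finite set $\mathcal P$ be known. There are intervals for $U(t_n)$, honest on $\mathcal S_d$, whose relative width tends to zero in probability uniformly over $\mathcal H(\gamma)$, if and only if*

$$t_n=o\bigl(N_n(a_*)\bigr).$$

*In particular, this is possible for some sequence $t_n\ge n$ if and only if at least $d$ of the known orders lie in $(1/(2\gamma),1/\gamma)$.*

**Proof.** Necessity follows from Theorem 4, applied along a subsequence.

For sufficiency, first let $a_*>1/2$ and $t_n\ge2n/k$. Use (7) or (9) with the $d$ largest orders whose moments are finite, and use $[0,\infty]$ if there are fewer than $d$. Theorems 1–3 then apply.

In the remaining cases $t_n=o(n)$. Use the classical distribution-free interval between the o.s.'s of ranks $n/t_n\pm O(\sqrt{n/t_n})$ from the top. Both endpoints have the form $U(t_n(1+o_p(1)))$, so their ratio tends to $1$ by (2). □

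**Remark 2.** Take $d=1$, $\rho=-1$ and a known mean. The horizon is $n$ for $\gamma\le1/2$, $n^{4/3}$ for $\gamma=2/3$, $n^{5/3}$ for $\gamma=3/4$ and $n^{11/3}$ for $\gamma=0.9$. Its exponent tends to infinity as $p\gamma\uparrow1$. With no known moment, the horizon is always $n$.

## 5. Estimation of an unobserved truncation point

Orders $p\ge1/\gamma$ contribute nothing in Theorem 5, since the corresponding moments are infinite. Under truncation they are finite, and they become the most informative ones.

For $G\in\mathcal H(\gamma')$, with quantile function $U_G$, let $G_M$ be the law of $U_G(1/\xi)$ given $\xi>1/M$, where $\xi$ is uniform on $(0,1)$. This is $G$ truncated at return period $M$, and its right endpoint is $T=U_G(M)$. Fix $\gamma>0$, $p>0$ and a sequence $M_n$ with $M_n/n\to\infty$. We work in the local class

$$\mathcal T_n:=\bigl\{G_M:\ G\in\mathcal H(\gamma'),\ |\gamma'-\gamma|\le k^{-1/2},\ M_n/2\le M\le M_n\bigr\},$$

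and we assume that the moment $m_p$ of $G_M$ is known.

Write $H=H(k)$. Equating $R_p$ to its value under a truncated Pareto tail with EVI $H$ leads to

$$\widehat T:=X_{n-k:n}\bigl(1-(1-pH)R_p\bigr)^{-H/(1-pH)}. \tag{12}$$

We read (12) as $X_{n-k:n}e^{HR_p}$ if $pH=1$, and as $\infty$ if the base is not positive. With $a=p\gamma$ and, in this section, $x=kM_n/n$, put

$$r_n:=\frac1{\sqrt k}\times\begin{cases}x^{1-a}&\text{if }a<1,\\ \ln^2x&\text{if }a=1,\\ \ln x&\text{if }a>1.\end{cases}$$

Note that $r_n\to\infty$ when $a\le1/2$.

**Theorem 6.** *(i) If $r_n\to0$, then $\ln(\widehat T/T)=O_p(r_n)$ uniformly over $\mathcal T_n$. If moreover $a\ge1$ and $\gamma'=\gamma$, then*

$$r_n^{-1}\ln(\widehat T/T)=-C_a\sqrt k\,(H-\gamma)+o_p(1), \tag{13}$$

*where $C_1=1/2$ and $C_a=1/(a-1)$ for $a>1$.*

*(ii) Let $B>0$. For every $\zeta>0$ there is $c_0>0$ such that, for large $n$, every estimator $\widetilde T$ based on the sample and on $m_p$ satisfies*

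$$\sup_{\mathcal T_n}\mathbb P\bigl(|\ln(\widetilde T/T)|\ge c_0\min\{1,r_n\}\bigr)\ge1/2-\zeta.$$

**Proof.** (i) The assumption implies that $a>1/2$ and $\ln x=o(\sqrt k)$. Samples from $G_M$ and from $G$ are within $n/M\to0$ in total variation. We may therefore take the sample from $G$, while keeping the truncated moment in (1). That moment satisfies

$$m_p=\int_{1/M}^1U_G^p(1/s)\,ds+m_p/M.$$

Work on $\Omega_\mu$, and put

$$\ell=\ln(SM)=\ln x+O(1),\qquad c'=1-p\gamma',\qquad A=\int_0^\ell e^{-c'y}dy.$$

Here $A$ is bounded away from zero. By (2),

$$\ln(T/u)=\gamma'\ell+O(k^{-1/2}),\qquad\int_{1/M}^SU_G^p(1/s)\,ds=Su^pA\bigl(1+O(k^{-1/2})\bigr).$$

Moreover $m_p\le Cu^p(SA+1)$, so that $nm_p/(kMu^p)=O(A/k)$. Now (4) and Lemma 5 give

$$R_p=A\bigl(1+O_p(k^{-1/2})\bigr).$$

By (2), $H$ is within $2b$ of $\gamma'$ times an average of $k$ independent standard exponential variables. Thus $\hat c:=1-pH=c'+O_p(k^{-1/2})$.

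Suppose first that $a\ne1$. Then $c'$ is bounded away from zero, and

$$1-\hat cR_p=e^{-c'\ell}\Bigl(1+O_p\bigl(k^{-1/2}(1+x^{1-a})\bigr)\Bigr).$$

Taking logarithms, and using $Hc'/\hat c-\gamma'=(H-\gamma')/\hat c$, we obtain

$$\ln(\widehat T/T)=(H-\gamma')\,\ell/\hat c+O_p\bigl(k^{-1/2}(1+x^{1-a})\bigr).$$

This gives the rate and, for $a>1$, also (13).

If $a=1$, then $c'\ell\to0$ and $\hat c\ell=o_p(1)$. Expanding $A$ and the logarithm to second order, we get

$$-\hat c^{-1}\ln(1-\hat cR_p)=\ell+(\hat c-c')\ell^2/2+o_p(r_n).$$

Hence $\ln(\widehat T/T)=-(H-\gamma')\ell^2/2+o_p(r_n)$, which completes (i).

(ii) We make the tail slightly heavier and truncate it slightly earlier. Put $\sigma=\ln(n/k)$, $\ell=\ln x$ and $c=1-a$. For $0\le\omega\le\kappa k^{-1/2}$, let $G^\omega$ be the law of $e^{\gamma(E+f(E))}$, where

$$f(y)=\frac\omega{1-\omega}(y-\sigma)_+.$$

Since $(\sigma-y)_+\le e^{\rho(y-\sigma)}/|\rho|$, we have $G^\omega\in\mathcal H(\gamma/(1-\omega))$ for small $\kappa$. Truncation of $G^\omega$ at $e^{\gamma(\sigma+z)}$ corresponds to return period $e^{\sigma+(1-\omega)z}$. It gives the $p$-th moment

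$$m(\omega,z)=\frac{\int_0^\sigma e^{-cy}dy+e^{-c\sigma}\int_0^z(1-\omega)e^{(\omega-c)y}dy}{1-e^{-\sigma-(1-\omega)z}}.$$

Let $\omega_0=\kappa k^{-1/2}/\max\{1,r_n\}$. For large $n$ and all $\theta\in[0,1]$,

$$\int_0^{\ell-\theta}\bigl((1-\omega_0)e^{\omega_0y}-1\bigr)e^{-cy}dy\ge\omega_0\int_0^{\ell-\theta}\bigl((1-\omega_0)y-1\bigr)e^{-cy}dy\ge c_1\omega_0\sqrt k\,r_ne^{-c\ell},$$

where $c_1>0$ depends only on $a$. Indeed, the second integral tends to $c^{-2}-c^{-1}>0$ if $0<c<1$. It has order $\ell^2$ if $c=0$, and order $\ell e^{-c\ell}$ if $c<0$. On the other hand, $\int_{\ell-\theta}^\ell e^{-cy}dy\le3\theta e^{-c\ell}$.

Choose $\theta=c_1\kappa\min\{1,r_n\}/3$. The numerator of $m(\omega_0,\ell-\theta)$ is then at least that of $m(0,\ell)$, and its denominator is smaller. Earlier truncation of a fixed law lowers its moments, so

$$m(0,\ell-\theta)<m(0,\ell)\le m(\omega_0,\ell-\theta).$$

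By continuity, $m(\omega,\ell-\theta)=m(0,\ell)$ for some $\omega\in(0,\omega_0]$.

These two truncated laws have the same $p$-th moment, and their log-endpoints differ by $\gamma\theta$. Since $\omega_0\ell\le C\kappa$, both belong to $\mathcal T_n$ for small $\kappa$. By Lemma 2, their samples are within $C\kappa+3n/M_n$ in total variation. This is below $2\zeta$ for small $\kappa$ and large $n$. Under one of the two laws, $|\ln(\widetilde T/T)|\ge\gamma\theta/2$ thus has probability at least $1/2-\zeta$. □

## 6. Concluding remarks

For $B>0$ and one known moment, Theorems 5 and 6 give the following necessary and sufficient conditions.

| $a=p\gamma$ | Shrinking intervals for $U(t_n)$, honest on $\mathcal S_1$ | Consistent estimation of $\ln T$ when $M_n/n\to\infty$ |
|---|---|---|
| $a\le1/2$ | $t_n=o(n)$ | never |
| $1/2<a<1$ | $t_n=o(N_n(a))$ | $M_n=o(N_n(a))$ |
| $a=1$ | $t_n=o(n)$ | $\ln M_n=o(k^{1/4})$ |
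| $a>1$ | $t_n=o(n)$ | $\ln M_n=o(k^{1/2})$ |

- The orders that can validate an extrapolation all lie in the range where Brilhante et al. (2013) obtained consistency but no normal limit. By Theorem 5, each further crossing allowed in the quantile plot requires exactly one further moment from that range.
- If $m_p$ is only known to lie in $[m^-,m^+]$, the bands remain valid when $m^\pm$ is used in $I_p^\pm$. For a fixed model under the conditions of Theorem 3, $\varepsilon(t)$ then grows by $O_p((m^+-m^-)t^{1-a})$. Distant extrapolation with these bands therefore needs an accurately known moment.
- For $d\ge2$ we have proved that the horizon is optimal, but not that the width of (9) is.
- The constants in the bands are conservative, and we report no simulation study. Sharper constants and a data-driven treatment of $(B,\rho)$ are left open.
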